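\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\defeq}{\stackrel{\textup{def}}{=}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Matrix Inversion Takes Sublogarithmically Many Exponentiations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sachdeva and Vishnoi reduced the solution of a positive-definite linear
system to polylogarithmically many products of a matrix exponential with a
vector. For condition number $\kappa$ and small error $\eps$, any reduction of
their form needs $\Omega(\log\kappa\cdot\log(1/\eps))$ products. We show that
far fewer suffice when the products are taken in two rounds, and we determine
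their optimal number up to a constant factor. For fixed $\eps$ it is
$(\frac12+o(1))\log\kappa/\log\log\kappa$. This order is optimal among all
randomized adaptive algorithms whose exponentials are accurate to
polylogarithmically many bits. With more rounds,
$\log_2\kappa+O(\log^{1/3}(1/\eps))$ products suffice. The main construction
uses rational interpolation at clustered nodes.
\end{abstract}

\maketitle

\section{Inversion vs.\ Repeated Exponentiation}

For a symmetric matrix $A$, an \emph{exponentiation} is the computation of
$e^{-tA}u$ for one time $t\ge0$ and one vector $u$. When $A$ is a graph
Laplacian, this amounts to running a continuous-time random walk. It is also
the basic step of the matrix multiplicative weights method \cite{AK}. Orecchia,
Sachdeva and Vishnoi \cite{OSV} reduced exponentiation to solving a few linear
systems, and Sachdeva and Vishnoi \cite{SV} found the converse reduction.
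Throughout, logarithms are natural unless a base is shown,
$0<\delta\le e^{-1}$, $0<\eps\le e^{-8}$, and
\[
M\defeq\log(1/\delta),\qquad L\defeq\log(1/\eps).
\]
The main theorem of \cite{SV} provides a sum $f(x)=\sum_jw_je^{-t_jx}$, with
$0<w_j,t_j\le\poly(1/\delta\eps)$, such that
\begin{equation}\label{eq:goal}
(1-\eps)A^{-1}\preceq f(A)\preceq(1+\eps)A^{-1}
\quad\text{for all symmetric $A$ with }\delta I\preceq A\preceq I.
\end{equation}
Thus $A^{-1}v$ can be approximated with one exponentiation per term. The sum in
\cite{SV} has $O(L^2(M+L))$ terms. The estimates of Beylkin and Monz\'on
\cite{BM} give $O(L(M+L))$ terms, and those of Braess and Hackbusch \cite{BH}
give $O(M(M+L))$. The smaller of these is $O(ML)$, and this order cannot be
improved (see Lemma~\ref{lem:rank}).

A reduction, however, may feed the results of some exponentiations into others.
Repeated squaring does this. The identity
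$\int_0^{2h}e^{-tx}dt=(1+e^{-hx})\int_0^he^{-tx}dt$ doubles the range of
integration at the price of one exponentiation (see \cite{VL,CM}, and
\cite{PeS} for a discrete analogue). Starting from an $s$-point quadrature on
$[0,2^{-s}]$, it yields $\log_2(1/\delta)+O(\sqrt L)$ exponentiations, in
$\Omega(M)$ rounds. This is the best count we know how to extract from earlier
work, and we improve both of its terms.

Our main construction needs only two rounds. A \emph{double sum} of \emph{size}
$p+q$ is a function
\[
f(x)=\sum_{i=1}^p\sum_{j=1}^qw_{ij}\,e^{-(s_i+t_j)x},
\qquad s_i,t_j\ge0,\quad w_{ij}\in\mathbb R.
\]
Since $f(A)v=\sum_ie^{-s_iA}\big(\sum_jw_{ij}e^{-t_jA}v\big)$, applying it takes
$q$ exponentiations in a first round and $p$ in a second. The \emph{weight} $W$
of a sum of exponentials is the sum of the absolute values of its coefficients.

\begin{theorem}\label{thm:main}
The least size $K$ of a double sum satisfying \eqref{eq:goal} is
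\[
K=\Theta\left(\frac{M}{\log(2+M/L)}+\sqrt{ML}\right),
\quad\text{and}\quad
K=\Big(\frac12+o(1)\Big)\frac{M}{\log(M/L)}\ \text{ as }\ M/L\to\infty.
\]
The upper bounds hold with $s_i,t_j\le\poly(1/\delta\eps)$ and
$\log W\le\poly(M,L)$. If $L\le M^{1/2-c}$ for a fixed $c\in(0,\frac12)$, then
size $O(M/\log M)$ is achieved with $W\le\poly(1/\delta)$.
\end{theorem}

\noindent
In particular, $o(\log(1/\delta))$ exponentiations suffice whenever
$\eps=\delta^{o(1)}$. This is fewer than one for each dyadic scale of the
spectrum.

The exponentiations need not be exact. An \emph{$\eta$-accurate oracle} answers
a call $(t,u)$ with any vector within distance $\eta\|u\|$ of $e^{-tA}u$; the
answer may depend on earlier calls. For $\eta\le1$, such an oracle perturbs the
two-round evaluation of $f(A)v$ by at most
$(2\eta+\eta^2)W\|v\|\le3\eta W\|A^{-1}v\|$. Hence $\eta=\eps/(3W)$, which is
$\poly(M,L)$ bits of accuracy, gives $A^{-1}v$ to relative error $2\eps$. At
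such accuracy, and for $L\le M^{1-c}$, the next theorem shows that no reduction
of any kind saves more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $0<\eta\le\frac12$ and $k\ge1$. Consider a randomized algorithm that is
given $v$ and accesses $A$ only through at most $k$ adaptive oracle calls.
Suppose that for every dimension, every $\delta I\preceq A\preceq I$, every $v$
and every $\eta$-accurate oracle, its output is within $\frac12\|A^{-1}v\|$ of
$A^{-1}v$ with probability at least $\frac12$. Then
$k=\Omega\big(\log(1/\delta)/\log\log(1/\delta\eta)\big)$.
\end{theorem}

When $\eps$ is very small, further rounds do help. A \emph{scheme} with $k$
exponentiations sets $u_0=v$ and $u_i=e^{-t_iA}\sum_{j<i}c_{ij}u_j$ for
$1\le i\le k$, and outputs $\sum_jc_ju_j$. All times and coefficients are fixed
in advance. The output is $f(A)v$ for a sum
$f(x)=\sum_\lambda w_\lambda e^{-\lambda x}$ whose exponents $\lambda$ are
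subset sums of $t_1,\dots,t_k$.

\begin{theorem}\label{thm:rounds}
Some scheme with $\log_2(1/\delta)+O(L^{1/3})$ exponentiations computes an $f$
of weight $\poly(1/\delta\eps)$ that satisfies \eqref{eq:goal}. Conversely, a
scheme whose $f$ satisfies \eqref{eq:goal} uses $\Omega(M)$ exponentiations if
all $w_\lambda$ are non-negative, or if $W\le\eps^{-C}$ for a fixed $C$.
\end{theorem}

\noindent
So negative coefficients cannot be avoided in Theorem~\ref{thm:main}. Also, for
$M\le L\le M^3$, the scheme of Theorem~\ref{thm:rounds} has optimal order among
schemes of polynomial weight. Together, Theorems~\ref{thm:main} and
\ref{thm:rounds} show that $O(M/\log(2+M/L)+L^{1/3})$ exponentiations always
suffice. We do not know whether the term $L^{1/3}$ can be reduced. Our results
count exponentiations only, and we make no claim about the cost of the linear
combinations between them.

As in \cite{SV}, the main theorem reduces to a statement about one variable.
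Call $f$ an \emph{$\eps$-approximation} if $|1-xf(x)|\le\eps$ for all
$x\in[\delta,1]$.

\begin{lemma}\label{lem:scalar}
Let $r\defeq M/L$, and consider double sums that are $\eps$-approximations.
\begin{enumerate}
\item[(a)] There is one with $s_i,t_j\le\poly(1/\delta\eps)$ and
$\log W\le\poly(M,L)$ whose size is $O(\sqrt{ML})$ if $r=O(1)$, and at most
$(\frac12+o(1))M/\log r$ as $r\to\infty$.
\item[(b)] If $L\le M^{1/2-c}$ for a fixed $c\in(0,\frac12)$, there is one of
size $O(M/\log M)$ and weight $\poly(1/\delta)$.
\item[(c)] Each one has size $\Omega(\sqrt{ML})$, and size at least
$(\frac12-o(1))M/\log r$ as $r\to\infty$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Theorem~\ref{thm:main}}
In an orthonormal eigenbasis of $A$, both $f(A)$ and $A^{-1}$ are diagonal, so
every $\eps$-approximation satisfies \eqref{eq:goal}. The converse follows from
$1\times1$ matrices. Let $r_0$ be a large constant. For $r\le r_0$,
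Lemma~\ref{lem:scalar} gives $K=\Theta(\sqrt{ML})$, and here
$M/\log(2+r)=O(\sqrt{ML})$. For $r\ge r_0$ it gives $K=\Theta(M/\log r)$, and
here $\sqrt{ML}=M/\sqrt r=O(M/\log r)$. The remaining claims are part of the
lemma. \qed

\subsection{Density, Clusters and Blaschke Products}
We first ask which sets of exponents can support an $\eps$-approximation. For a
finite set $\Lambda\subset[0,\infty)$ and $t>0$, define the \emph{density}
\[
D_\Lambda(t)\defeq\sum_{\lambda\in\Lambda}\min\{\lambda/t,\;t/\lambda\},
\]
where $\lambda=0$ contributes $0$. Roughly, $\Lambda$ works if and only if its
density is $\Omega(L)$ for $1\le t\le1/\delta$. Lemmas~\ref{lem:suff} and
\ref{lem:nec} make the two directions precise. A geometric progression, as used
in \cite{SV}, meets this requirement by placing many exponents in every dyadic
interval.

The same density can be obtained in a much less even way. A cluster of $d$
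exponents near a point $a$ gives density about $L$ or more on the whole interval
$[aL/d,\,ad/L]$, however tight the cluster is. Hence about $M/(2\log(d/L))$
clusters are enough. Since their widths do not matter, they can all be
translates of a single set of $d$ points. This produces a double sum of size
about $M/(2\log(d/L))+d$, and taking $d$ somewhat smaller than $M$ leads to the
constant $\frac12$. In the other direction, a sum of two non-negative numbers is
within a factor $2$ of the larger one. So the exponents of any double sum of
size $k$ form at most $k$ clusters of at most $k$ points, and the same
calculation becomes a lower bound.

In both directions, density enters through the Blaschke product
\[
B_\Lambda(z)\defeq\prod_{\lambda\in\Lambda}\frac{z-\lambda}{z+\lambda}.
\]
We will use the elementary inequalities
\begin{equation}\label{eq:elem}
\frac{1-y}{1+y}\le e^{-2y}\quad(0\le y\le1),\qquad
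\frac{1+y}{1-y}\le e^{3y}\quad(0\le y\le\tfrac35).
\end{equation}

\begin{fact}\label{fact:density}
There is an absolute constant $C_0$ such that, for all $t>0$,
\[
|B_\Lambda(t)|\le e^{-2D_\Lambda(t)}
\qquad\text{and}\qquad
\frac1t\int_t^{2t}\log\frac1{|B_\Lambda(u)|}\,du\le C_0D_\Lambda(t).
\]
\end{fact}
\begin{proof}
For the first bound, apply \eqref{eq:elem} to each factor with
$y=\min\{\lambda/t,t/\lambda\}$. The left side of the second bound equals
$\sum_\lambda J(\lambda/t)$, where $J(y)=\int_1^2\log\frac{u+y}{|u-y|}\,du$. By
\eqref{eq:elem}, $J(y)\le3y$ for $y\le\frac12$ and $J(y)\le6/y$ for $y\ge4$. On
$[\frac12,4]$ the function $J$ is bounded, because the logarithmic singularity
is integrable.
\end{proof}

The next lemma is the obstruction to one-round reductions mentioned earlier.
Its proof is a standard rank argument, included for completeness.

\begin{lemma}\label{lem:rank}
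If a sum of $n$ exponentials is an $\eps$-approximation, then
$n\ge M(L-1)/\pi^2$.
\end{lemma}
\begin{proof}
Call the sum $f$. Let $h=\min\{M/n,2\pi\}$ and $x_i=\frac\delta2e^{ih}$ for
$0\le i\le n$, so that $x_i+x_j\in[\delta,1]$. Define two symmetric matrices of
order $n+1$ by
\[
F_{ij}=2\sqrt{x_ix_j}\,f(x_i+x_j),\qquad
G_{ij}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}=\sech\frac{(i-j)h}2 .
\]
Each exponential contributes rank at most one to $F$, so $F$ is singular. Also
$|F_{ij}-G_{ij}|\le\eps G_{ij}$, and the row sums of $G$ are at most $1+2\pi/h$.
Hence $\lambda_{\min}(G)\le\|F-G\|\le\eps(1+2\pi/h)$. By Poisson summation, the
symbol of the Toeplitz matrix $G$ at $\theta\in[-\pi,\pi]$ is
$\frac{2\pi}h\sum_{m\in\mathbb Z}\sech\frac{\pi(\theta+2\pi m)}h$. The term
$m=0$ shows that $\lambda_{\min}(G)\ge\frac{2\pi}he^{-\pi^2/h}$. Therefore
$e^{-\pi^2/h}\le2\eps$, so $h\le\pi^2/(L-1)<2\pi$. This forces $h=M/n$, and the
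claim follows.
\end{proof}

Several of our tools come from earlier work. Section~\ref{sec:hermite} uses the
Hermite--Walsh formula for rational interpolation \cite{Wal}, in place of the
trapezoidal rule of \cite{SV}. Kammler bounded the $L_2$ error of exponential
sums by the same product $B_\Lambda$ (see \cite[Theorem~1.3]{Koy}).
Lemma~\ref{lem:nec} is a variant of a local estimate in Darrow's proof of the
sharp rate for exponential sums on a half-line
\cite[proof of Theorem~3.1]{Dar}, which also combines truncated Blaschke factors
with Jensen's inequality. Evaluating $pq$ terms with $p+q$ operations is the
idea of Paterson and Stockmeyer \cite{PaS}. Smith \cite{Smi} combined it with
argument reduction to obtain a cube root in the multiple-precision evaluation of
elementary functions, and the first half of Theorem~\ref{thm:rounds} adapts his
method. Theorem~\ref{thm:lower} uses the classical hard spectra for conjugate
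gradients \cite{Gre}, and the random rotations used for lower bounds in
optimization (see \cite{CDHS}). To our knowledge, what is new is the sharing of
one cluster among many widely separated scales, and the proofs that the
resulting count is optimal.

\section{Proof of Lemma~\ref{lem:scalar}}
We show that large density suffices, build double sums of large density, and
then show that large density is necessary. In this section $H\defeq M+2$ and
$T\defeq Le^H$.

\subsection{Rational Interpolation and the Hermite--Walsh Formula}
\label{sec:hermite}
We approximate $x^{-1}$ by $e^{Lx}\int_L^Te^{-tx}dt$ and interpolate the
integrand in the variable $t$. The shift by $L$ keeps us away from $t=0$, where
the density vanishes.

\begin{lemma}\label{lem:suff}
Let $\Lambda\subset[L,\infty)$ consist of $n$ points, and suppose that
$D_\Lambda(t)\ge L+\frac12\log(4nH)$ for all $t\in[L,T]$. Write $B=B_\Lambda$ and
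\[
w_\lambda\defeq\int_L^T\frac{B(t)}{B'(\lambda)(t-\lambda)}\,dt .
\]
Then $f(x)=\sum_{\lambda\in\Lambda}w_\lambda e^{-(\lambda-L)x}$ is an
$\eps$-approximation, and
\begin{equation}\label{eq:weights}
|w_\lambda|\le2H\lambda\prod_{\mu\in\Lambda\setminus\{\lambda\}}
\frac{\lambda+\mu}{|\lambda-\mu|}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $x\in[\delta,1]$. Let $\gamma=\frac1{2n}$, and let $\Gamma$ be the
positively oriented boundary of the sector $|\arg z|\le\arccos\gamma$. In this
sector $e^{-zx}$ decays exponentially, and $B(z)\to1$ at infinity. So for
$t\in[L,T]\setminus\Lambda$ the residue theorem gives
\begin{equation}\label{eq:hermite}
e^{-tx}-\sum_\lambda\frac{B(t)}{B'(\lambda)(t-\lambda)}\,e^{-\lambda x}
=\frac1{2\pi\mathrm i}\int_\Gamma\frac{B(t)}{B(z)}\cdot\frac{e^{-zx}}{z-t}\,dz.
\end{equation}
For $z\in\Gamma$,
\[
\frac{|z+\lambda|^2}{|z-\lambda|^2}
=\frac{|z|^2+\lambda^2+2\gamma\lambda|z|}{|z|^2+\lambda^2-2\gamma\lambda|z|}
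\le\frac{1+\gamma}{1-\gamma}\le e^{2/(2n-1)},
\]
and hence $1/|B(z)|\le e$. Moreover, $|z-t|\ge t\sqrt{1-\gamma^2}\ge t\sqrt3/2$
and $\int_\Gamma|e^{-zx}|\,|dz|=4n/x$. Since $4e/(\pi\sqrt3)<2$, the right side
of \eqref{eq:hermite} has absolute value at most $2n|B(t)|/(tx)$.

By Fact~\ref{fact:density}, $|B(t)|\le\eps^2/(4nH)$ on $[L,T]$. Integrate
\eqref{eq:hermite} over this interval, and multiply by $e^{Lx}\le1/\eps$. As
$\int_L^Tdt/t=H$, we obtain
\[
\left|\frac{1-e^{-(T-L)x}}x-f(x)\right|\le\frac{\eps}{2x}.
\]
Since $(T-L)x\ge2L$, we have $e^{-(T-L)x}\le\eps^2\le\eps/2$. Thus $f$ is an
$\eps$-approximation. Finally, $|B(t)/(t-\lambda)|\le1/t$, so
$|w_\lambda|\le H/|B'(\lambda)|$, which is \eqref{eq:weights}.
\end{proof}

\subsection{Approximation Using Translated Clusters}
Choose a spacing $h\in[L^{-1/2},\,1+2\log M]$. Let $\psi=h$ if $h\le1$, and
$\psi=e^{h/2}$ if $h>1$. The other parameters are
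\[
p=\lceil H/h\rceil,\qquad d=\lceil18\psi(L+\log M)\rceil,\qquad
\sigma=\tfrac12\min\{h,1\},\qquad a_i=Le^{ih}\quad(0\le i\le p).
\]
Given steps $0<\tau_i\le\sigma a_i/d$, let the $i$-th cluster be
$\{a_i+j\tau_i:0\le j<d\}$, and let $\Lambda$ be the union of the clusters. The
$i$-th cluster lies in $[a_i,(1+\sigma)a_i]$, while $a_{i+1}\ge(1+2\sigma)a_i$.
So $\Lambda$ has $n=(p+1)d$ distinct points.

We check the hypothesis of Lemma~\ref{lem:suff}. Fix
$t\in[L,T]\subseteq[a_0,a_p]$. Each point of the $i$-th cluster contributes at
least $\frac23e^{-|\log(t/a_i)|}$ to $D_\Lambda(t)$. If $h>1$, some $i$ has
$|\log(t/a_i)|\le h/2$. If $h\le1$, at least $\lfloor1/h\rfloor\ge1/(2h)$
indices have $|\log(t/a_i)|\le1$. In either case,
\[
D_\Lambda(t)\ge\frac d{9\psi}\ge2L+2\log M .
\]
On the other hand, $H\le3M$, $p+1\le4M\sqrt L$, $\psi\le2M$ and $d\le54M^2L$.
Since $L\ge8$, this gives
\[
\tfrac12\log(4nH)\le\tfrac12\log\big(2592M^4L^{3/2}\big)\le L+2\log M.
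\]
So Lemma~\ref{lem:suff} yields an $\eps$-approximation with exponents
$(a_i-L)+j\tau_i$. It remains to choose $h$ and the steps.

\medskip\noindent\emph{Part (a).}
Take every $\tau_i$ equal to $\tau=\sigma L/d$. The approximation is then a
double sum of size
\begin{equation}\label{eq:size}
p+1+d\le\frac{M+2}h+18\psi(L+\log M)+3 .
\end{equation}
The points of $\Lambda$ are at most $\frac32Le^{H+h}=O(LM^2/\delta)$, and any
two of them differ by at least $\tau\ge1/\poly(M,L)$. Hence \eqref{eq:weights}
gives $\log W=O(n(M+\log L))\le\poly(M,L)$.

If $r=O(1)$, take $h=\min\{1,\sqrt r\}$. Then $\log M=O(L)$, and \eqref{eq:size}
is $O(\sqrt{ML})$. If $r$ is large, put $\rho=M/(L+\log M)$. Since $M\ge r$, we
have $r/(2\log r)\le\rho\le r$, so $\log\rho=(1+o(1))\log r$. Take
$h=2\log(\rho/\log^2\rho)$, which lies in $(1,2\log M]$. The right side of
\eqref{eq:size} becomes
\[
\frac{M+2}{2\log(\rho/\log^2\rho)}+\frac{18M}{\log^2\rho}+3
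=\Big(\frac12+o(1)\Big)\frac M{\log r}.
\]

\medskip\noindent\emph{Part (b).}
The weight in part (a) is large because $\tau$ is tiny compared with the larger
$a_i$. We therefore enlarge the step after every $d$ clusters. By part (a), we
may assume that $M$ is large in terms of $c$. Take $h=c\log M>1$, so that
$d=O(M^{(1-c)/2})$, and take $\tau_i=a_{d\lfloor i/d\rfloor}/(2d)$. The offsets
$j\tau_i$ have at most $d(\lfloor p/d\rfloor+1)\le p+d$ distinct values. Giving
the unused pairs coefficient zero, we obtain a double sum of size at most
$2p+d+1=O(M/\log M)$.

Now consider \eqref{eq:weights} for a point $\lambda$ of the $i$-th cluster. A
point $\mu$ of the same cluster contributes a factor of at most
$3a_i/\tau_i\le6de^{dh}$. For $\mu$ in a cluster $i'\ne i$, the ratio of the
smaller of $\lambda,\mu$ to the larger is at most
$\frac32e^{-|i-i'|}\le\frac35$. By \eqref{eq:elem}, all such $\mu$ together
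contribute $e^{O(d)}$. Thus $\log W=O(M+d^2h)=O(M)$, as required.

\subsection{Necessity of Large Density and the Lower Bound}
Part (c) places no bound on the coefficients. We therefore test $f$ against a
function that annihilates each of its terms exactly.

\begin{lemma}\label{lem:nec}
There is an absolute constant $c_0>0$ with the following property. Let
$\Lambda\subset[0,\infty)$ have $n$ points, let $N=4(n+1)$, and let
$f(x)=\sum_{\lambda\in\Lambda}w_\lambda e^{-\lambda x}$ be an
$\eps$-approximation. Then $D_\Lambda(t)\ge c_0L$ whenever
$N^3\le t\le1/\delta$.
\end{lemma}
\begin{proof}
Fix such a $t$, put $\mu_\lambda=\max\{\lambda,N^2\}$, and define
\[
\Phi(z)\defeq e^{-\delta z/2}\,\frac{1-e^{-(z+t)/N}}{z+t}
\prod_{\lambda\in\Lambda}
\frac{(z-\lambda)\big(1-e^{-(z+\mu_\lambda)/N}\big)}{z+\mu_\lambda}.
\]
The part before the product is the Laplace transform of a bounded function on
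$[\frac\delta2,\frac\delta2+\frac1N]$. The factor belonging to $\lambda$ equals
\[
1-e^{-(z+\mu_\lambda)/N}-(\lambda+\mu_\lambda)\int_0^{1/N}e^{-(z+\mu_\lambda)x}dx,
\]
which is the transform of a finite signed measure on $[0,\frac1N]$. Hence
$\Phi(z)=\int\phi(x)e^{-zx}dx$ for a bounded real function $\phi$ supported in
$[\frac\delta2,\frac\delta2+\frac14]\subseteq[\frac\delta2,\frac12]$.

For $\operatorname{Re}z\ge0$, each of the $n+1$ numbers $1-e^{-(z+t)/N}$ and
$1-e^{-(z+\mu_\lambda)/N}$ is within $e^{-N}$ of $1$. As
$(n+1)e^{-N}\le e^{-4}$, their product has modulus in $[0.98,1.02]$. On the
imaginary axis $|z-\lambda|\le|z+\mu_\lambda|$, so there
$|\Phi(z)|\le1.02/|z+t|$. Plancherel's theorem now gives $\|\phi\|_2^2\le1/t$.
For $u\in[t,2t]$ we have $\delta u/2\le1$ and
$u+\mu_\lambda\le(1+\frac1N)(u+\lambda)$, and therefore
\begin{equation}\label{eq:Phi}
|\Phi(u)|\ge\frac{0.98\,e^{-1}e^{-1/4}}{3t}\,|B_\Lambda(u)|
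\ge\frac{|B_\Lambda(u)|}{12t}.
\end{equation}

Since $\Phi$ vanishes on $\Lambda$, we have
$\iint\phi(x)\phi(y)f(x+y)\,dx\,dy=\sum_\lambda w_\lambda\Phi(\lambda)^2=0$.
Here $x+y\in[\delta,1]$ on the support of the integrand. So, by Hilbert's
inequality,
\begin{align*}
\int_0^\infty\Phi(u)^2du
&=\iint\phi(x)\phi(y)\Big(\frac1{x+y}-f(x+y)\Big)dx\,dy\\
&\le\eps\iint\frac{|\phi(x)||\phi(y)|}{x+y}\,dx\,dy
\le\pi\eps\|\phi\|_2^2\le\frac{\pi\eps}t .
\end{align*}
With \eqref{eq:Phi}, this yields
$\frac1t\int_t^{2t}B_\Lambda(u)^2du\le144\pi\eps\le e^{7-L}$. Jensen's
inequality and Fact~\ref{fact:density} then give
$2C_0D_\Lambda(t)\ge L-7\ge L/8$.
\end{proof}

\noindent\emph{Part (c).}
Consider a double sum of size $k$ that is an $\eps$-approximation. Its set of
exponents $\Lambda=\{s_i+t_j\}$ has $n\le k^2/4$ points, so
Lemma~\ref{lem:rank} gives $k=\Omega(\sqrt{ML})$.

For the second bound, fix $\theta\in(0,\frac12)$ and let $r\to\infty$, so that
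$M\to\infty$ as well. We may assume $k\le M$. Let $g$ range over the positive
entries of the list $s_1,\dots,s_p,t_1,\dots,t_q$. A nonzero exponent lies in
$[g,2g]$, where $g$ is its larger summand, and each entry occurs in at most $k$
pairs. Therefore
\begin{equation}\label{eq:clusters}
D_\Lambda(e^u)\le2k\sum_ge^{-|u-\log g|}\qquad\text{for all real }u.
\end{equation}
By Lemma~\ref{lem:nec}, the left side is at least $c_0L$ on the interval
$[3\log(5M^2),M]$, whose length exceeds $(1-\theta)M$ for large $M$. Delete from
this interval all points within distance $\Delta=(1-2\theta)M/(2k)$ of some
$\log g$. What remains has measure at least $\theta M$. Integrating
\eqref{eq:clusters} over it gives
\[
c_0\theta LM\le4k^2e^{-\Delta}\le4M^2e^{-\Delta}.
\]
Thus $\Delta\le\log r+\log\frac4{c_0\theta}$, that is,
$k\ge(\frac12-\theta-o(1))M/\log r$. Since $\theta$ was arbitrary, the proof of
Lemma~\ref{lem:scalar} is complete. \qed

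\section{Proof of Theorem~\ref{thm:lower}}
An inexact oracle may replace $e^{-tx}$ by a function of $x$ with two polynomial
pieces. After $k$ calls this produces at most $k$ breakpoints, and a single
polynomial piece cannot approximate $x^{-1}$ over many scales. A random rotation
then confines the algorithm to such piecewise polynomials.

\subsection{Piecewise Polynomials and a Hard Spectrum}
Let $P=\log(2/\eta)$ and $d=\lceil e^2P\rceil$. For $t,x\ge0$, define
$E_t(x)=\sum_{j<d}(-tx)^j/j!$ if $tx\le P$, and $E_t(x)=0$ otherwise. In the
first case the Taylor remainder is at most $P^d/d!\le(eP/d)^d\le e^{-P}$. So in
both cases
\begin{equation}\label{eq:taylor}
|E_t(x)-e^{-tx}|\le\eta/2 .
\end{equation}

\begin{fact}\label{fact:cheb}
Let $N\ge1$ be an integer, $R=16N^2$ and $a>0$. There is a probability measure
$\nu$ on $N+1$ points of $[a,Ra]$ such that $\int q^2d\nu\ge16/25$ for every
real polynomial $q$ of degree at most $N$ with $q(0)=1$.
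\end{fact}
\begin{proof}
Let $Q$ be the Chebyshev polynomial of degree $N$, rescaled to $[a,Ra]$ so that
$Q(x_i)=(-1)^i$ at points $a=x_0<\dots<x_N=Ra$. The Lagrange basis polynomial
$\ell_i$ for these points has sign $(-1)^i$ at $0$. Hence
\[
\sum_i|\ell_i(0)|=Q(0)=\cosh\Big(N\log\frac{4N+1}{4N-1}\Big)
\le\cosh\frac23<\frac54 .
\]
Give $x_i$ the mass $|\ell_i(0)|/Q(0)$. Then
$1=\sum_i\ell_i(0)q(x_i)\le\frac54\int|q|\,d\nu$, and the Cauchy--Schwarz
inequality finishes the proof.
\end{proof}

Take $N=kd$ and $R=16N^2$. We will show that
\begin{equation}\label{eq:lower}
2k\log(2R)>M .
\end{equation}
This implies the theorem, because either $k>M$ or
$\log(2R)=O(\log\log(1/\delta\eta))$.

Suppose that \eqref{eq:lower} fails. Then the $2k$ intervals
$[(2R)^{-j},R(2R)^{-j}]$, $1\le j\le2k$, are disjoint and lie in $[\delta,1]$.
Let $\nu$ be the average of their measures from Fact~\ref{fact:cheb}, with
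masses $\nu_1,\dots,\nu_m$ at the points $x_1,\dots,x_m$. Set
$X=\operatorname{diag}(x_i)$ and $v_0=(x_i\sqrt{\nu_i})_i$, so that
$\|X^{-1}v_0\|=1$.

Call a function $f$ \emph{simple} if there is a set of at most $k$ breakpoints
such that $f$ is a polynomial of degree less than $N$ on every interval avoiding
them. At least $k$ of our $2k$ intervals contain no breakpoint. So every simple
$f$ satisfies
\begin{equation}\label{eq:simple}
\|f(X)v_0-X^{-1}v_0\|^2=\int(1-xf(x))^2d\nu(x)\ge\frac8{25}.
\end{equation}

\subsection{Hiding the Spectrum by a Random Rotation}
Let $n=\lceil16m(k+1)/\eta^2\rceil$, and let $V$ be a uniformly random
$n\times m$ matrix with orthonormal columns. The input is
\[
A=VXV^\top+(I-VV^\top),\qquad v=Vv_0 .
\]
We first run the algorithm against the following rule. The rule maintains a
subspace $S\subseteq\mathbb R^m$, initially spanned by $v_0$. Given a call
$(t,u)$, it writes $u=Va+g$ with $a\in S$ and $g\perp VS$. It answers
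$VE_t(X)a+e^{-t}g$, and then adds the vector $E_t(X)a$ to $S$. We decompose the
output of the algorithm as $Va+g$ in the same way.

Condition on the coins of the algorithm, on the successive subspaces so far, and
on the restriction of $V$ to the current $S$. These data determine everything
the algorithm has seen, and hence the next $t$, $a$ and $g$. Each call exposes
the image of at most one more unit vector, which is orthogonal to $S$ and
determined by the data. By induction and rotation invariance, the restriction of
$V$ to $S^\perp$ is conditionally a uniformly random isometry into $(VS)^\perp$.
So, conditionally,
\[
\mathbb E\,\|V^\top g\|^2=\frac{m-\dim S}{n-\dim S}\,\|g\|^2\le\frac mn\|g\|^2 .
\]
By Markov's inequality and a union bound, with probability at least $\frac34$ we
have $\|V^\top g\|\le\frac\eta2\|g\|$ at every call and at the output. Call this
event $\mathcal E$.

On $\mathcal E$, every answer is $\eta$-accurate. Indeed, by \eqref{eq:taylor},
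its error is at most
\[
\|(E_t(X)-e^{-tX})a\|+\|(e^{-tX}-e^{-t}I)V^\top g\|
\le\tfrac\eta2\|a\|+\tfrac\eta2\|g\|\le\eta\|u\| .
\]
Modify the rule so that it answers exactly from the first moment at which its
answer would fail to be $\eta$-accurate. For each $V$ this is an $\eta$-accurate
oracle, and on $\mathcal E$ the run is unchanged.

Each call adds at most one breakpoint, namely $P/t$, and raises the degree by at
most $d-1$. So every vector in $S$ has the form $f(X)v_0$ with $f$ simple. Let
$Va+g$ be the output and put $y=a-X^{-1}v_0$. On $\mathcal E$, by
\eqref{eq:simple}, the squared error is
\[
\|Vy+g\|^2\ge\|y\|^2+\|g\|^2-\eta\|y\|\|g\|
\ge\Big(1-\frac{\eta^2}4\Big)\|y\|^2\ge\frac{15}{16}\cdot\frac8{25}>\frac14 .
\]
As $\|A^{-1}v\|=1$, the algorithm fails on $\mathcal E$. Hence for some fixed
$V$ it succeeds with probability at most $\frac14$. This contradiction proves
\eqref{eq:lower}. \qed

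\section{Proof of Theorem~\ref{thm:rounds}}

\subsection{Doubling a Short Double Sum}
Let $s=\lceil(\log_2(4/\eps))^{1/3}\rceil$, $h=2^{-s}$, $n=s^2$ and
$\tau=h/(n-1)$. Let $\ell_0,\dots,\ell_{n-1}$ be the Lagrange basis for the
nodes $0,\tau,\dots,h$, and put
\[
g(x)=\sum_{j=0}^{n-1}\Big(\int_0^h\ell_j(t)\,dt\Big)e^{-j\tau x}.
\]
Writing $j$ in base $s$ shows that $g$ is a double sum of size $2s$. For
$0<x\le1$, interpolating $t\mapsto e^{-tx}$ at these nodes has error at most
$h^n=2^{-s^3}\le\eps/4$ on $[0,h]$, where $e^{-tx}\ge\frac12$. So $g(x)$
approximates $\int_0^he^{-tx}dt$ to relative error $\eps/2$. Now let
$m=s+\lceil\log_2(2L/\delta)\rceil$ and
\[
f(x)=g(x)\prod_{i=0}^{m-1}\big(1+e^{-2^ihx}\big).
\]
By the doubling identity, $f(x)$ approximates $(1-e^{-2^mhx})/x$ to relative
error $\eps/2$. For $x\ge\delta$ we have $e^{-2^mhx}\le\eps^2\le\eps/2$, so $f$
is an $\eps$-approximation. Applying its factors one after another takes
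$2s+m=\log_2(1/\delta)+O(L^{1/3})$ exponentiations.

On $[0,h]$ we have
$|\ell_j|\le\frac{(n-1)^{n-1}}{j!\,(n-1-j)!}\le e^n\binom{n-1}j$. So the weight
of $f$ is at most
\[
W'\defeq2^mh(2e)^n\le\frac{4L}\delta(2e)^{s^2}\le\poly(1/\delta\eps).
\]
By induction over the factors, an $\eta$-accurate oracle perturbs the output by
at most $((1+\eta)^{m+2}-1)W'\|v\|$. Thus $O(M+L)$ bits of accuracy are enough
for this scheme.

\subsection{Gaps Between Subset Sums}
For the converse, let $f(x)=\sum_\lambda w_\lambda e^{-\lambda x}$ be an
$\eps$-approximation whose exponents are subset sums of $t_1\le\dots\le t_k$. We
show that the exponents have no long gaps. Take an integer $N$ with
$2\le N\le L/4$, and take $T\in[2N,N/(2\delta)]$. Writing $y=e^{-t/T}$, define
\[
\Psi(t)\defeq(y-y^2)^N=\sum_{j=0}^N(-1)^j\binom Nje^{-tx_j},
\qquad x_j=\frac{N+j}T\in[\delta,1].
\]
The beta integral gives
$\int_0^\infty\Psi(t)dt=\frac TN\binom{2N}N^{-1}\ge\frac TN4^{-N}$. Since
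$|f(x_j)-1/x_j|\le\eps T/N$ and $\eps\le e^{-4N}$,
\begin{equation}\label{eq:test}
\sum_\lambda w_\lambda\Psi(\lambda)=\sum_j(-1)^j\binom Njf(x_j)
\ge\frac TN\big(4^{-N}-2^N\eps\big)\ge\frac T{2N}4^{-N}.
\end{equation}

Suppose that no exponent lies in $(T/\beta,T\beta)$, where $\beta>1$. Then
$y-y^2\le\min\{y,1-y\}\le1/\beta$ at every exponent. If $W\le\eps^{-C}$, choose
$N=\lfloor L/4\rfloor\ge L/8$. Then \eqref{eq:test} gives
$W\beta^{-N}\ge4^{-N}$, so $\beta\le4e^{8C}$. If instead all $w_\lambda\ge0$,
choose $N=2$. Then $\Psi\le y/\beta$ at every exponent, and \eqref{eq:test}
gives $T/64\le f(1/T)/\beta\le2T/\beta$, so $\beta\le128$.

In either case there is a constant $\beta$ such that $(T/\beta,T\beta)$ contains
an exponent for every $T\in[2N,N/(2\delta)]$. Let $S_i=2N+t_1+\dots+t_i$. As
long as $\beta S_i\le N/(2\delta)$, some subset sum lies in $(S_i,\beta^2S_i)$.
That sum must use some $t_j$ with $j>i$, so $i<k$ and
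$S_{i+1}\le(1+\beta^2)S_i$. It follows that $\beta(1+\beta^2)^k>1/(4\delta)$.
Also $k\ge1$, because no constant is an $\eps$-approximation. Hence
$k=\Omega(M)$. \qed

\end{document}
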